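# Two Grids Suffice: A Sharp Resolution Limit for Certifying Pixelation via Generalized Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

GSmooth (Hao et al., 2022) certifies non-resolvable transformations, such as pixelate, by adding noise in the latent space of a learned surrogate. We determine how much better surrogates can help. Suppose an image is pixelated to about $k\times k$ blocks, and one surrogate serves the tasks of detecting edge polarity in each of $W\times W$ patches. Linear classifiers solve these tasks robustly until $W$ is nearly $k$. For Gaussian images with the power spectrum of natural scenes, we prove that the certified accuracy of GSmooth falls to chance once $W\gg k^{2/3}$. For white-noise images the threshold is $k^{1/2}$. The bound holds for every image encoder, decoder, latent width, noise distribution, retrained classifier and sample size, and two adjacent pixelation levels already force it. A linear encoder attains both thresholds up to constant factors.

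## 1. Introduction

Randomized smoothing turns a classifier into one with a provable robustness radius (Cohen et al., 2019). It extends to semantic transformations that are closed under composition, which are called resolvable (Fischer et al., 2020; Li et al., 2021). Pixelate is not of this kind: averaging over one grid and then over another is generally not an average over any grid.

Hao et al. (2022) proposed GSmooth for such transformations. They fit a surrogate network to the transformation without using labels, add noise to its latent layer, and then train a classifier. The certified radius is the classifier's latent margin divided by a coefficient $M^*$, which depends on the surrogate and the image but not on the classifier.

The limits of this design are not obvious. Known lower bounds for smoothing concern noise in pixel space, whereas an encoder can change the geometry arbitrarily. It can filter or quantize the image, recognize the pixelation level, use exponentially many dimensions, or abandon some images to help the others.

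In this paper, we prove a **resolution limit** that covers all these possibilities. The table shows the largest $W$ for which the $W\times W$ local tasks can be certified with high accuracy. The second row is tight up to constant factors.

| Setting | White noise | Natural spectrum |
|---|---|---|
| One pixelation level, shared encoder | $\gtrsim k$ | $\gtrsim k$ |
| **Two adjacent levels, shared encoder** | $\Theta(k^{1/2})$ | $\Theta(k^{2/3})$ |
| All levels $\ge k$, one encoder per task | $\gtrsim k/\sqrt{\log k}$ | $\gtrsim k/\sqrt{\log k}$ |

A single level is resolvable and costs nothing. A second level causes a polynomial loss, and no network improves on a linear filter bank by more than a constant factor.

## 2. Related Work

### 2.1. Certification of Semantic Transformations

Korzh et al. (2023) give a general certificate for resolvable transformations and leave the non-resolvable case open. Qu et al. (2023) certify many downstream classifiers through Euclidean balls in the feature space of one encoder. Our formulation includes certificates of that form.

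Downsampling is known to harm invariance through aliasing (Azulay and Weiss, 2019). It also admits adversarial collisions (Xiao et al., 2019; Cakiroglu et al., 2026). Our bound concerns typical images and the interaction of two grids.

### 2.2. Limits of Randomized Smoothing

Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) show that certifying $\ell_p$ balls with $p>2$ requires large additive noise in high dimension. Súkeník et al. (2022) treat input-dependent Gaussian noise. These results do not address learned encoders or one-parameter transformations. We know of no earlier limit for GSmooth that holds for all encoders.

Our proof borrows several ideas. Noise stability was used to bound locality-sensitive hashing by O'Donnell et al. (2014), and agreement between correlated observers by Bogdanov and Mossel (2011). Andoni et al. (2010) use Poincaré-type inequalities against maximum-norm products. One step adapts the path inequality of Blakley and Roy (1965), with the logarithmic method of Li and Szegedy (2011).

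## 3. Main Results

### 3.1. Problem Formulation

Let $X$ be a standard Gaussian vector in a finite-dimensional Euclidean space $E$. Orthonormal vectors $e_1,\dots,e_J$ define features $U_j(x)=\langle e_j,x\rangle_E$ and binary tasks $Y_j(x)=\operatorname{sign}U_j(x)$. The adversary applies one of the linear maps $T_1,\dots,T_L:E\to E$.

A **latent certificate** consists of:

- a separable Hilbert space $\mathcal Z$;
- Borel maps $F,c:E\to\mathcal Z$, the encoder and the center, shared by all tasks;
- for each task, a 1-Lipschitz margin $m_j:\mathcal Z\to\mathbb R$, or a constant margin $\pm\infty$.

The classifier for task $j$ is $\operatorname{sign}m_j(F(x))$. Any classifier on $\mathcal Z$ supplies a margin, namely the signed distance to its decision boundary. Put
$$D(x)=\max_i\|F(T_ix)-c(x)\|.$$
For $0<\lambda\le1$, task $j$ is **$\lambda$-certified** at $x$ if
$$\lambda\,Y_j(x)\,m_j(c(x))>D(x).\tag{1}$$
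In words, the classifier is correct on a ball around $c(x)$, and the transformed images use less than a fraction $\lambda$ of its radius. Let $\mathrm{Acc}_\lambda$ be the probability of (1), averaged over $j$. Constant classifiers achieve $1/2$.

We also recall the certificate of GSmooth for a scalar parameter $\xi$. The surrogate is $y_\xi=H(F_1(\xi)+F_2(x))$. As in the implementation of Hao et al., $F_1(\xi)=A_1\xi+b_1$ is affine. The maps $F_2:E\to\mathbb R^d$ and $H:\mathbb R^d\to E$ are arbitrary Borel maps.

The noise $(\theta,\theta')\in\mathbb R^{1+d}$ has a smooth density $e^{-\psi}$, with $\mathbb E\|\nabla\psi\|<\infty$. Define
$$\Phi(p)=\sup\{\mathbb E[g\,\langle u,\nabla\psi\rangle]:\ \|u\|=1,\ 0\le g\le1,\ \mathbb Eg=p\}.$$
For a base classifier $f_j:E\to[0,1]$, put $G_j(z)=\mathbb Ef_j(H(z+F_1(\sigma_1\theta)+\sigma_2\theta'))$. GSmooth predicts the sign of $G_j(F_2(x))-1/2$. If $p$ is the top-class probability, its radius is
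$$R_j(x)=\frac1{2M^*(x)}\int_{1-p}^{p}\frac{dq}{\Phi(q)},\qquad M^*(x)=\sup_{\xi\in P}\sqrt{\frac1{\sigma_1^2}+\frac{\|\partial_\xi F_2(y_\xi)-A_1\|^2}{\sigma_2^2}}.\tag{2}$$
Here $P$ is the parameter range. A certificate is issued only if $\xi\mapsto F_2(y_\xi)$ is Lipschitz on $P$. Taking $\sigma_1=\sigma_2=1$ gives their Theorem 2, and Gaussian noise gives their Corollary 1. We grant exact knowledge of $p$, since a valid confidence bound can only reduce the radius.

### 3.2. Accuracy Bound for General Linear Transformations

For $0<\eta\le1$, call the maps $T_i$ **$\eta$-transversal** if, for all $i\ne i'$, every unit vector $e\in\operatorname{span}(e_1,\dots,e_J)$ can be written as
$$e=b+b',\qquad T_ib=0,\quad T_{i'}b'=0,\quad \|b\|_E,\|b'\|_E\le1/\eta.\tag{3}$$
Thus each feature is the sum of two patterns, each erased by one of the transformations.

**Theorem 1 (Accuracy Bound for Transversal Transformations,** proof in Appendix A.1**).** *Let $L\ge2$ and $0<\lambda<\lambda_L:=\sqrt{(2L-2)/(2L-1)}$. There is $C=C(L,\lambda)$ such that, for $\eta$-transversal maps, every latent certificate and every $0<\varepsilon<1/4$,*
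$$\mathrm{Acc}_\lambda\le\frac12+2\varepsilon+C\varepsilon^{-2/3}\exp\!\left(-\varepsilon^2\eta^2J/C\right).$$

**Remark.** We have $\lambda_2>4/5$ and $\lambda_L\to1$. The encoder need not be continuous or integrable, and $D(x)$ may vary arbitrarily between images.

### 3.3. Accuracy Bound for Pixelate

Images are now $n\times n$ arrays, extended by zero to $\mathbb Z^2$. The **cut points** of level $l\le n$ are $\lfloor in/l\rfloor$ for $0\le i\le l$. Cutting both axes after these pixels gives $l\times l$ blocks. The pixelation $\Pi_l$ replaces each pixel by the mean of its block.

For $s\in\{0,1\}$, let $\|x\|_E=\|\nabla^sx\|_2$, where $\nabla$ is the discrete gradient. For $s=0$, the image $X$ is white noise. For $s=1$, it is the Gaussian free field, whose inverse-square power spectrum approximates that of natural scenes (Ruderman and Bialek, 1994).

Divide the image into $J=W^2$ patches of integer side $w=n/W$. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^2$. For a patch $j\in\{0,\dots,W-1\}^2$, define
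$$V_j(p)=\phi(p/w-j),\qquad e_j=\partial V_j/\|\partial V_j\|_E,$$
where $\partial v(p_1,p_2)=v(p_1,p_2)-v(p_1-1,p_2)$. These vectors are orthonormal once $w$ exceeds a constant. Task $j$ asks for the sign of a local edge filter. All constants below may depend on $\phi$. Write
$$W^*=k^{(1+s)/(2+s)}.$$

**Theorem 2 (Resolution Limit for Pixelate,** proof in Appendix A.2**).** *For $L\ge2$, $0<\lambda<\lambda_L$ and $\varepsilon>0$, there is $K$ with the following property. Suppose that $n\ge Kk$ and $KW^*\le W\le k$. Then every latent certificate against $\Pi_k,\dots,\Pi_{k+L-1}$ has*
$$\mathrm{Acc}_\lambda\le\tfrac12+\varepsilon.$$

The bound persists if the adversary has more levels. It also applies to most individual tasks. For fixed $F$ and $c$, the best accuracy on each task is at least $1/2$. By Markov's inequality, it therefore exceeds $1/2+\sqrt\varepsilon$ on at most a $\sqrt\varepsilon$ fraction of the tasks.

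**Corollary 1** (proof in Appendix A.3). *For every $\varepsilon>0$ there is $K$ such that the following holds when $n\ge Kk$ and $KW^*\le W\le k$. Let $0<\xi_1<\xi_2$ with $[0,\xi_2]\subseteq P$, and suppose the GSmooth surrogate satisfies*
$$y_0=x,\qquad y_{\xi_1}=\Pi_{k+1}x,\qquad y_{\xi_2}=\Pi_kx.$$
*Then, for every noise distribution and all base classifiers $f_j$, the average certified accuracy at radius $\xi_2+(\xi_2-\xi_1)/8$ is at most $1/2+\varepsilon$.*

### 3.4. Matching Construction

**Theorem 3 (Attaining the Limit,** proof in Appendix A.4**).** *For $L\ge2$, $0<\lambda\le1$ and $\varepsilon>0$, there is $K$ such that the following hold when $k\ge K$ and $n\ge Kk$.*

1. *If $W\le W^*/K$, the linear encoder $F=c=(U_j)_j$ achieves $\mathrm{Acc}_\lambda\ge1-\varepsilon$ against all of $\Pi_k,\dots,\Pi_n$.*
2. *If $W\le W^*/K$, there is a GSmooth model with linear $F_2$, continuous $H$ and Gaussian noise whose surrogate passes through $x,\Pi_{k+L-1}x,\dots,\Pi_kx$ at $\xi=0,1,\dots,L$. Its average certified accuracy under (2), at radius $L+1$, is at least $1-\varepsilon$.*
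3. *If $W\le k/(K\sqrt{\log k})$, each task, with its own encoder $F=c=U_j$, is $\lambda$-certified against all of $\Pi_k,\dots,\Pi_n$ with probability at least $1-\varepsilon$.*

Parts 1 and 2 match Theorem 2 and Corollary 1, respectively. Part 3 shows that the tasks remain robustly solvable far beyond the limit.

## 4. Proof Sketch and Theoretical Analysis

### 4.1. Proof Sketch of Theorem 1

Consider the images at which clearly more than half of the tasks are certified. We compare two ways of moving between them.

The first flips each feature with probability about $\eta^2$. If $\eta^2J$ is large, some flipped task is certified at both endpoints, with opposite labels. The two latent balls are then disjoint, so their centers are at least two radii apart.

The second resamples what $T_i$ erases and then what $T_{i'}$ erases. Consecutive balls share an encoded image. A variance calculation shows that the endpoints are less than two radii apart in root mean square.

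Transversality implies that the second move decorrelates every function at least as much as the first. Applying this to a Gaussian kernel on the latent space shows that such images must be exponentially rare. To handle radii that vary with the image, we use order statistics of the margins as local units of length.

### 4.2. Theoretical Insights

- **Origin of the exponents.** Aliasing changes each feature by about $(W/k)^{1+s}$. A Euclidean ball must accommodate all $W^2$ changes, whose joint norm is about $W(W/k)^{1+s}$. This reaches a typical margin at $W=W^*$. Theorem 2 says that nonlinear encoding cannot avoid this accumulation.

- **One level is free.** Against $\Pi_k$ alone, take $F=c=\Pi_k$ and $m_j=U_j$. Then $D=0$, and (9) below gives accuracy tending to one as $W/k\to0$.

- **Beyond Euclidean latent spaces.** Theorems 1 and 2 also hold when $\mathcal Z$ is a separable $L_1$ space, $L=2$ and $\lambda<1/2$ (Appendix A.1). One may take $F(x)$ to be the density of any input-dependent smoothing distribution and $m_j(z)=\int(2f_j-1)z$. This covers total-variation certificates with more than a factor of two to spare.

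### 4.3. Surrogate Error and Scope

Corollary 1 grants GSmooth an exact surrogate at the relevant parameters. Theorem 2 assumes no surrogate at all. It therefore covers any correction that treats approximation error as an extra latent displacement, provided the true pixelations satisfy (1).

The results are asymptotic and use Gaussian images and blocks of sufficiently large constant width. They do not predict accuracy on $32\times32$ benchmarks. We do not prove the bound at $\lambda=1$, and Corollary 1 assumes affine $F_1$.

## 5. Conclusion

We determined, up to constant factors, the resolution at which GSmooth can certify pixelation in two Gaussian image models. Linear filters attain the threshold, and neither larger networks nor other noise distributions change its exponent. Going beyond it requires a change of design, such as task-specific encoders or checking the classifier at each level separately.

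## A. Proofs of Theorems

We use three known facts.

**(F1)** For $a>0$, the kernels $e^{-a\|z-z'\|^2}$ on a Hilbert space and $e^{-a\|z-z'\|}$ on an $L_1$ space are positive definite (Schoenberg, 1938). On separable spaces they are therefore inner products of continuous feature maps into a separable Hilbert space.

**(F2)** The Hermite expansion identifies square-integrable functions of $X$ isometrically with sequences of symmetric tensors $f_q\in E^{\otimes q}$. For an orthogonal projection $P$, conditional expectation given $PX$ acts as $P^{\otimes q}$. Composition with an orthogonal involution $O$ acts as $O^{\otimes q}$ (Janson, 1997, Chapter 4).

**(F3)** Let $\tilde\theta$ be the noise of Section 3.1 and let $g$ be measurable with values in $[0,1]$. Then $G(z)=\mathbb Eg(z+\tilde\theta)$ satisfies $\|\nabla G\|\le\Phi(G)$ (Yang et al., 2020). This follows from $\nabla G(z)=\mathbb E[g(z+\tilde\theta)\nabla\psi(\tilde\theta)]$.

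### A.1. The Proof of Theorem 1

Let $\nu=\eta^2/20$. Form a set $S$, independent of $X$, by including each task independently with probability $\nu$. Let $O_S$ negate $e_j$ for $j\in S$ and fix the orthogonal complement of these vectors. Put $X'=O_SX$. Given $S$, the vector $X'$ is standard Gaussian, so $S$ is also independent of $X'$.

**Lemma 1.** *For $i\ne i'$ and every bounded Borel map $f$ from $E$ to a separable Hilbert space,*
$$\mathbb E\big\langle\mathbb E[f(X)\mid T_iX],\,\mathbb E[f(X)\mid T_{i'}X]\big\rangle\le\mathbb E\langle f(X),f(X')\rangle.$$

*Proof.* Let $P$, $P'$ and $P_0$ be the orthogonal projections onto $(\ker T_i)^\perp$, $(\ker T_{i'})^\perp$ and $\operatorname{span}(e_j)$. Conditioning on $T_iX$ is the same as conditioning on $PX$, and likewise for $P'$.

For $u,v\in E$, put $\delta_1=\|u-Pu\|$, $\delta_2=\|Pu-P'v\|$ and $\delta_3=\|P'v-v\|$. For a unit vector $e=b+b'$ as in (3),
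$$\langle e,u\rangle=\langle b,u-Pu\rangle+\langle b',u-P'v\rangle\le(2\delta_1+\delta_2)/\eta.$$
Hence $\eta\|P_0u\|\le2\delta_1+\delta_2$. Symmetrically, $\eta\|P_0v\|\le2\delta_3+\delta_2$. By Cauchy–Schwarz,
$$\eta^2(\|P_0u\|^2+\|P_0v\|^2)\le10(\delta_1^2+\delta_2^2+\delta_3^2).$$
With the invertible operator $B=(I-2\nu P_0)^{1/2}$, this gives
$$2\langle Pu,P'v\rangle=\|u\|^2+\|v\|^2-\delta_1^2-\delta_2^2-\delta_3^2\le\|Bu\|^2+\|Bv\|^2.$$
Thus $PP'=BQB$ for an operator $Q$ of norm at most one.

By summing over coordinates, we may assume that $f$ is real-valued. By (F2), the left side of the lemma is
$$\sum_q\langle f_q,(PP')^{\otimes q}f_q\rangle\le\sum_q\langle f_q,(B^2)^{\otimes q}f_q\rangle.$$
The right side is $\sum_q\langle f_q,\mathbb E[O_S^{\otimes q}]f_q\rangle$.

Extend $(e_j)$ to an orthonormal basis. Both $(B^2)^{\otimes q}$ and $\mathbb E[O_S^{\otimes q}]$ are diagonal in the tensor basis. On a basis tensor containing $e_j$ exactly $a_j$ times for each task $j$, their eigenvalues are $(1-2\nu)^{\sum_ja_j}$ and $(1-2\nu)^{\#\{j:\,a_j\text{ odd}\}}$. The second is at least the first. ∎

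*Proof of Theorem 1.* By truncating the margins and using monotone convergence, assume that they are finite. Since $\lambda<\lambda_L$, we can choose $\kappa>1$ and $\zeta>0$ with
$$\lambda^2\kappa^2\,\frac{4L-2}{L-1}=4(1-\zeta).$$
Let $\mathcal C$ be the set of images at which more than $(1/2+2\varepsilon)J$ tasks are $\lambda$-certified, and let $\pi=\mathbb P(X\in\mathcal C)$. Then $\mathrm{Acc}_\lambda\le1/2+2\varepsilon+\pi$. It remains to bound $\pi$, which we may assume is positive.

**Step 1: local scales.** Let $\rho_q(z)$ be the $q$-th largest of the numbers $|m_j(z)|$. Each $\rho_q$ is 1-Lipschitz.

For $x\in\mathcal C$, let $q_0$ count the tasks with $\lambda|m_j(c(x))|>D(x)$. Round $q_0$ down to a multiple $q(x)$ of $\lceil\varepsilon J\rceil$. Then $q_0-q(x)<\varepsilon J$, so $q(x)\ge1$. There are at most $1/\varepsilon$ possible values of $q(x)$.

Put $\rho=\rho_{q(x)}(c(x))$, so that $\lambda\rho>D(x)$. Let $r(x)$ be the integer power of $\kappa$ with $r(x)\le\rho<\kappa r(x)$. Fewer than $\varepsilon J$ certified tasks have margin below $\rho$. Therefore the set $I(x)=\{j:Y_j(x)m_j(c(x))\ge r(x)\}$ satisfies
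$$|I(x)|\ge(\tfrac12+\varepsilon)J,\qquad\text{and}\qquad D(x)<\lambda\kappa\,r(x).\tag{4}$$

Call $t(x)=(q(x),r(x))$ the *type* of $x$. The Lipschitz property gives
$$(1-\lambda)r(x)\le\rho_{q(x)}(F(T_ix))\le2\kappa\,r(x).$$
Consequently, the images in $\mathcal C$ with a given value of $T_ix$ have at most
$$N=\varepsilon^{-1}\Big(1+\log_\kappa\frac{2\kappa}{1-\lambda}\Big)$$
different types.

Put $\beta=e^{-2\varepsilon^2\nu J}$ and define $a>0$ by $e^{-4a}=\beta$. Consider the kernel
$$\mathsf K(x,x')=\mathbf 1\{x,x'\in\mathcal C,\ t(x)=t(x')\}\,\exp\!\Big(-a\frac{\|c(x)-c(x')\|^2}{r(x)^2}\Big).$$
Apply (F1) within each of the countably many types and take an orthogonal sum. This gives $\mathsf K(x,x')=\langle f(x),f(x')\rangle$ for a bounded Borel map $f$ into a separable Hilbert space.

**Step 2: flipped pairs are far apart.** Fix a set $I$ of at least $(1/2+\varepsilon)J$ tasks, and let $z=1+2\varepsilon$. Then
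$$\mathbb P(|S\cap I|\le|S\setminus I|)\le\mathbb Ez^{|S\setminus I|-|S\cap I|}\le\exp\!\Big(\nu\big[(J-|I|)(z-1)-|I|(1-z^{-1})\big]\Big)\le\beta.$$
Recall that $S$ is independent of each of $X$ and $X'$. So, outside an event of probability $2\beta$, whenever $X,X'\in\mathcal C$, both $I(X)$ and $I(X')$ contain a strict majority of $S$.

They then share some $j\in S$, for which $Y_j(X')=-Y_j(X)$. If the types agree,
$$\|c(X)-c(X')\|\ge|m_j(c(X))-m_j(c(X'))|\ge2r(X).$$
It follows that
$$\mathbb E\mathsf K(X,X')\le e^{-4a}+2\beta=3\beta.\tag{5}$$

**Step 3: resampled pairs are close.** Let $X_0$ be standard Gaussian. Given $X_0$, draw $X_1,\dots,X_L$ independently, with $X_i$ distributed as $X$ conditioned on $T_iX=T_iX_0$. Lemma 1 and (5) give
$$\mathbb E\mathsf K(X_i,X_{i'})\le3\beta\qquad(i\ne i').\tag{6}$$

Define a second law $\widetilde{\mathbb P}$ as follows. First draw $X_0$ conditioned on $\mathcal C$. Then draw each $X_i$ as before, but conditioned further to lie in $\mathcal C$ and have type $t(X_0)$. Let $\omega_i(X_0)$ be the probability of this further condition, which is almost surely positive.

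Given $T_iX_0$, each type of positive conditional probability contributes exactly one to $\mathbb E[\mathbf 1_{\mathcal C}(X_0)/\omega_i\mid T_iX_0]$. Hence $\widetilde{\mathbb E}[1/\omega_i]\le N/\pi$. By Jensen's inequality,
$$\widetilde{\mathbb E}\log\omega_i\ge\log(\pi/N).\tag{7}$$

Under $\widetilde{\mathbb P}$, the images $X_0$ and $X_i$ are independent and identically distributed given $(T_iX_0,t(X_0))$. Write $r=r(X_0)$. By (4), their centers lie within $\lambda\kappa r$ of $F(T_iX_0)$. They therefore have a conditional mean $\bar c_i$, and conditional variance at most $\lambda^2\kappa^2r^2$. Put
$$v_i=(c(X_0)-\bar c_i)/r,\qquad v_i'=(c(X_i)-\bar c_i)/r.$$
Both have second moment at most $\lambda^2\kappa^2$. Given $X_0$, the $v_i'$ are independent and centered, while the $v_i$ are fixed. Also,
$$(c(X_i)-c(X_{i'}))/r=v_i'-v_{i'}'+(v_{i'}-v_i).$$
Thus
$$\widetilde{\mathbb E}\frac{\|c(X_i)-c(X_{i'})\|^2}{r^2}\le2\lambda^2\kappa^2+\widetilde{\mathbb E}\|v_i-v_{i'}\|^2.$$
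Since $\sum_{i<i'}\|v_i-v_{i'}\|^2\le L\sum_i\|v_i\|^2$, there is a pair for which the right side is at most
$$\lambda^2\kappa^2\Big(2+\frac{2L}{L-1}\Big)=4(1-\zeta).$$

For this pair, restrict the expectation in (6) to the event that $X_0,X_i,X_{i'}$ lie in $\mathcal C$ and have the same type. Jensen's inequality and (7) give
$$3\beta\ge\pi\,\widetilde{\mathbb E}\Big[\omega_i\omega_{i'}e^{-a\|c(X_i)-c(X_{i'})\|^2/r^2}\Big]\ge\frac{\pi^3}{N^2}\,\beta^{1-\zeta}.$$
Therefore $\pi\le(3N^2)^{1/3}\exp(-\zeta\varepsilon^2\eta^2J/30)$, which proves the theorem. ∎

**The $L_1$ case.** For $\lambda<1/2$, choose $\kappa>1$ with $2\lambda\kappa=1-\zeta<1$. Replace the exponential in $\mathsf K$ by $e^{-2a\|c(x)-c(x')\|/r(x)}$. Equations (4)–(7) are unchanged. Under $\widetilde{\mathbb P}$, the triangle inequality gives $\|c(X_1)-c(X_2)\|\le4\lambda\kappa r$. The exponential is then at least $\beta^{1-\zeta}$, and the same bound on $\pi$ follows.

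### A.2. The Proof of Theorem 2

Assume $\varepsilon<1/2$. Put $h=n/k$ and $\gamma=\varepsilon/(80L^2)$. For large $K$, we have $L\le k$, $\gamma h\ge1$ and $w\ge h\ge K$.

**Smoothness of the features.** For large $w$, the differences of $V_j$ of order at most four are supported inside patch $j$. Those of order $t$ have $\ell_2$ norm at most $Cw^{1-t}$. Riemann sums show that $w^s\|\partial V_j\|_E$ converges to a positive constant.

By disjointness of the patches, every unit vector $e\in\operatorname{span}(e_j)$ can therefore be written as $e=\partial V$, where $V$ is supported on the same patches as $e$ and
$$\|\nabla^tV\|_2\le Cw^{1+s-t},\qquad0\le t\le4.\tag{8}$$

**The grids are separated on most patches.** Consider the levels $k,\dots,k+L-1$. Call a column of patches *bad* if it contains a cut point of one level at distance less than $\gamma h$ from a cut point of another.

If $\lfloor in/l\rfloor$ and $\lfloor i'n/l'\rfloor$ are such a pair, then $|i/l-i'/l'|\le(\gamma h+1)/n\le2\gamma/k$. Multiplying by $l'\le2k$ gives
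$$|(l'-l)\,i/l-(i'-i)|\le4\gamma.$$
So $i/l$ is within $4\gamma$ of a fraction in $[0,1]$ with denominator less than $L$. There are at most $L^2$ such fractions.

Every bad column therefore meets one of $L^2$ intervals of length $10\gamma n$. The proportion of bad columns is at most $L^2(10\gamma+2/W)$, which is at most $\varepsilon/4$ for large $K$.

**Transversality on the remaining patches.** Let $e=\partial V$ be a unit combination of the features outside the bad columns. Fix two levels $l\ne l'$. Choose a smooth $\chi_0$ supported in $(-1,1)$ with $\chi_0(0)=1$, and put
$$\chi(p_1,p_2)=\sum_{i=0}^{l'}\chi_0\Big(\frac{p_1-\lfloor in/l'\rfloor}{\gamma h}\Big).$$
Consecutive cut points of level $l'$ are at least $h/2-1\ge2\gamma h$ apart, so the summands have disjoint supports. Thus $\chi=1$ at these cut points, and $|\nabla^t\chi|\le C(\gamma h)^{-t}$ for $t\le2$. Moreover, $\chi=0$ at every cut point of level $l$ outside the bad columns. Set
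$$b=\partial(\chi V),\qquad b'=\partial((1-\chi)V).$$

Then $e=b+b'$. Along any row of a level-$l$ block, the sum of $b$ telescopes to the difference of $\chi V$ at two cut points of level $l$. Both values vanish, so $\Pi_lb=0$. In the same way, $\Pi_{l'}b'=0$. The discrete product rule and (8) give
$$\|b\|_E,\ \|b'\|_E\le C\sum_{t=0}^{1+s}\Big(\frac w{\gamma h}\Big)^{1+s-t}\le C'\Big(\frac k{\gamma W}\Big)^{1+s},$$
where we may take $C'\ge1$.

The remaining $J'\ge W^2/2$ tasks therefore satisfy (3) with $\eta=(\gamma W/k)^{1+s}/C'$. Moreover,
$$\eta^2J'\ge\frac{\gamma^4}{2C'^2}\Big(\frac W{W^*}\Big)^{4+2s}\ge\frac{\gamma^4K^4}{2C'^2}.$$
Apply Theorem 1 with $\varepsilon/4$ in place of $\varepsilon$. For large $K$, these tasks have average accuracy at most $1/2+3\varepsilon/4$. The bad columns add at most $\varepsilon/4$. ∎

### A.3. The Proof of Corollary 1

Give $\mathcal Z=\mathbb R^d$ the Hilbert norm
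$$\|v\|_*^2=\min_{u\in\mathbb R}\Big(\frac{u^2}{\sigma_1^2}+\frac{\|v-uA_1\|^2}{\sigma_2^2}\Big).$$
This is the quotient of the Euclidean norm under the map $(\theta,\theta')\mapsto\sigma_1A_1\theta+\sigma_2\theta'$. Define the signed integral
$$m_j(z)=\frac12\int_{1-G_j(z)}^{G_j(z)}\frac{dq}{\Phi(q)}.$$

Because the noise density is positive, either $G_j$ is identically $0$ or $1$, or $0<G_j<1$ everywhere. In the first case $m_j$ is constant. In the second, apply (F3) to $g(\theta,\theta')=f_j(H(b_1+\sigma_1A_1\theta+\sigma_2\theta'))$ and to $1-g$. This shows that $m_j(\sigma_1A_1\theta+\sigma_2\theta')$ is 1-Lipschitz in $(\theta,\theta')$. Hence $m_j$ is 1-Lipschitz for $\|\cdot\|_*$.

Taking $u=1$ in the definition of the norm gives $\|\partial_\xi F_2(y_\xi)\|_*\le M^*(x)$. Put $\Delta=\xi_2-\xi_1$ and $\bar\xi=(\xi_1+\xi_2)/2$. Take $F=F_2$ and $c(x)=F_2(y_{\bar\xi})$. Whenever a certificate is issued, $D(x)\le M^*(x)\Delta/2$.

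Suppose task $j$ is correctly classified with $R_j(x)>\xi_2+\Delta/8$. By (2), $Y_j(x)m_j(F_2(x))=M^*(x)R_j(x)$. Moving along the path to $\bar\xi$ gives
$$Y_j(x)m_j(c(x))\ge M^*(x)(R_j(x)-\bar\xi)>\tfrac58M^*(x)\Delta\ge\tfrac54D(x).$$
The task is therefore $4/5$-certified. Since $4/5<\lambda_2$, Theorem 2 applies with $L=2$. ∎

### A.4. The Proof of Theorem 3

In all three parts, $w$ is large when $K$ is large, so (8) holds. The blocks of level $l$ have sides at most $2n/l$. The Poincaré inequality on a discrete rectangle, summed over blocks, gives
$$\|v-\Pi_lv\|_2\le C(n/l)\|\nabla v\|_2.$$

For a unit vector $e\in\operatorname{span}(e_j)$, put $\tilde e=(\nabla^*\nabla)^se$, so that $\langle e,x\rangle_E=\langle\tilde e,x\rangle_2$. By (8), $\|\nabla\tilde e\|_2\le Cw^{-1-s}$. Since $\Pi_l$ is an orthogonal projection in $\ell_2$,
$$|\langle e,x-\Pi_lx\rangle_E|\le\|\tilde e-\Pi_l\tilde e\|_2\,\|x-\Pi_lx\|_2\le C(W/l)^{1+s}\|x\|_E.\tag{9}$$

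**Part 1.** Write $U=(U_j)_j$, and take $F=c=U$ and $m_j(z)=z_j$. By (9), the map $U(I-\Pi_l)$ has operator norm at most $C(W/l)^{1+s}$. Its rank is at most $J$. The moment bound for a standard Gaussian vector in $J$ dimensions gives
$$\big(\mathbb E\|U(X-\Pi_lX)\|^q\big)^{1/q}\le C(W/l)^{1+s}\sqrt{J+q}.$$
Take $q=2+\log k$, and bound the maximum over $l$ by the $\ell_q$ norm. Since $\sum_{l\ge k}(k/l)^q\le2k$ and $(2k)^{1/q}\le e$,
$$\mathbb ED(X)\le C(W/k)^{1+s}\sqrt{J+\log k}.\tag{10}$$
For $J=W^2$ and $W\le W^*/K$, this is at most $CK^{-2}+C\sqrt{(\log k)/k}$. It tends to zero as $K\to\infty$. For every $u>0$,
$$\mathbb P(\lambda|U_j(X)|\le D(X))\le u+\frac{\mathbb ED(X)}{\lambda u}.\tag{11}$$
Taking $u=\varepsilon/2$ and $K$ large proves Part 1.

**Part 2.** Let $\tau(\xi,x)$ interpolate linearly between $x,\Pi_{k+L-1}x,\dots,\Pi_kx$ at $\xi=0,\dots,L$, and be constant outside $[0,L]$. For $\delta>0$, use the latent space $\mathbb R^J\times\mathbb R^{n\times n}\times\mathbb R$ and define
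$$F_2(x)=(U(x),\delta x,0),\qquad F_1(\xi)=(0,0,\delta\xi),$$
$$H(u,v,t)=\mu\,\tau(t/\delta,v/\delta)+(1-\mu)\sum_ju_je_j,\qquad\mu=\big(1-\|u-U(v/\delta)\|\big)_+.$$
Without noise we have $\mu=1$, so the surrogate equals $\tau$ exactly.

Use standard Gaussian noise with $\sigma_1=1/\delta$ and $\sigma_2=1$. Take the base classifiers $f_j=\mathbf 1\{U_j>0\}$. Under the noise,
$$u-U(v/\delta)=\theta'_1-U(\theta'_2)/\delta,$$
where $\theta_1'$ and $\theta_2'$ are the first two components of $\theta'$. Hence $\mu=0$ with probability tending to one as $\delta\to0$. It follows that $G_j(F_2(x))$ converges to the standard normal distribution function at $U_j(x)$.

For Gaussian noise, $\frac12\int_{1-p}^pdq/\Phi(q)$ is the standard normal quantile of $p$. Also, $\limsup_{\delta\to0}M^*(x)\le2D(x)$, with $D$ as in Part 1. So whenever $|U_j(x)|>2(L+1)D(x)$, the prediction is correct and $R_j(x)>L+1$ for all small $\delta$.

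Part 1, applied with $\lambda=1/(2L+2)$ and error $\varepsilon/2$, shows that this event has probability at least $1-\varepsilon/2$. By Fatou's lemma, some $\delta>0$ gives average certified accuracy at least $1-\varepsilon$.

**Part 3.** For the encoder $U_j$ alone, (10) holds with $J=1$. Then $\mathbb ED(X)\le C/K$, and (11) completes the proof. ∎
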